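# Strengthening Lagrangian Relaxation to Determine the Optimal Regret in Network Revenue Management up to a Change of Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study network revenue management with independent requests whose known probabilities vary arbitrarily over time. Regret is measured against the deterministic linear program. The Lagrangian relaxation of Topaloglu (2009) lets each flight leg decide separately and asks only that the legs agree on average. We show that it can miss almost all of the optimal regret, and we give two ways to repair it.

The first asks the legs to agree also on the covariances of their decisions with the demand. It leads to an upper bound computed by a second-order cone program of polynomial size. Suppose that demand and capacity are multiplied by a factor $K$ of order $\log^2 H$, where $H$ is essentially the average capacity plus demand per leg. A policy read from the program then earns $K$ times this bound, less at most $KF\sqrt L$ per leg. Here $F$ is the largest fare and $L$ is the largest squared norm of a consumption vector. The factor $K$ does not depend on the size of the network, and no nondegeneracy or smoothness is assumed.

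The second keeps the one-dimensional dynamic programs but runs them on linear combinations of legs. For a fixed network and fixed fares, it determines the optimal regret up to a factor of two, an additive constant and a constant change of scale. For nondegenerate problems with request probability at most one half per period, this gives a necessary and sufficient condition on the booking curves for bounded regret.

---

The deterministic linear program of network revenue management replaces demand by its mean. The gap between its value and the optimal expected revenue is the cost of uncertainty, which we call the optimal regret. Depending on the fares and the timing of the requests, this gap may stay bounded or grow like the square root of the capacities. One would like a tractable bound that recognizes how large the gap is for the problem at hand, and a tractable policy that loses little more than is unavoidable.

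In this paper, we obtain both, up to a change of scale. We start from the relaxation of Topaloglu (2009), in which each leg may accept its own part of an itinerary. Two legs can then use the same connecting itinerary to absorb unrelated demand shocks, because only their average decisions are compared. We make the legs agree on how their decisions covary with the shocks. These covariances define an affine decision rule that balances all legs at once. The rule may call for acceptance probabilities outside $[0,1]$, but this becomes rare in a market that is larger by a polylogarithmic factor.

Several ingredients come from earlier work. Affine rules under second-order cone constraints go back to Charnes and Cooper (1963). Kuhn, Wiesemann and Georghiou (2011) use affine rules in both the primal and the dual of a stochastic program, and Daryalal, Bodur and Luedtke (2024) use decision rules for Lagrange multipliers. Spreading a demand shock over the remaining horizon is the idea behind Jasin and Kumar (2012) and Jasin (2014). Our estimates use a level-one inequality in the spirit of Talagrand (1996), a matrix form of Hardy's inequality, and the conformal decomposition of Rockafellar (1969).

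The standard bounds include those of Talluri and van Ryzin (1999) and Adelman (2007). Kunnumkal and Talluri (2016) and Vossen and Zhang (2015) show that the Lagrangian bound equals the best separable piecewise linear bound. For general time-varying demand, the guarantees that we know of are worst-case ones, such as the square-root loss of Talluri and van Ryzin (1998) and the constant factor of Ma et al. (2020).

Smaller regret is known for particular classes of problems. These include finitely many request types with suitably bounded probabilities (Bumpensanti and Wang 2020, Vera and Banerjee 2021, Li and Zhang 2026), regular fare distributions (Jiang, Ma and Zhang 2022, Chen and Wang 2025), and nonstationary models under regularity conditions (Feng, Jiang and Wang 2026, Xu et al. 2026). Closest in spirit is the simulation policy of Besbes, Kanoria and Kumar (2022), which inherits the guarantee of a reference policy whose one-period losses are controlled. Most of these papers use the hindsight benchmark. That benchmark is finer than ours on degenerate problems, so our results do not replace theirs.

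Our contributions are as follows. 1) We give a cone program and a policy that match each other on every problem with independent requests, up to a polylogarithmic change of scale and an additive loss per leg (Theorem 1). Neither depends on the number of legs or itineraries. 2) For a fixed network and fixed fares, we remove the logarithms by using one-dimensional dynamic programs (Theorem 2). 3) Under nondegeneracy, and with request probability at most one half per period, we express the order of the optimal regret through the booking curves. 4) We give a two-leg problem on which the standard bounds detect only a bounded part of a square-root regret.

Section 1 sets up the model. Sections 2 and 3 develop the cone program and its policy. Section 4 treats linear combinations of legs, and Section 5 applies them to booking curves. Section 6 compares our bounds with the earlier ones.

## 1 Problem Formulation

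There are $m$ flight legs, a finite set $\mathcal J$ of itineraries and time periods $1,\dots,\tau$. Itinerary $j$ has fare $f_j\in[0,F]$ and consumes a nonzero vector $a_j\in\mathbb Z_+^m$. We write $\|\cdot\|$ for the Euclidean norm and let $L=\max_j\|a_j\|^2$. With unit consumptions, $L$ is the largest number of legs in an itinerary.

At most one request arrives in period $t$. It is for itinerary $j$ with probability $p_{jt}$, independently of the other periods. The capacity vector is $c\in\mathbb R_+^m$. A policy accepts or rejects each request on arrival, may randomize, and must respect the capacities. We let $V$ be the optimal expected revenue.

It is convenient to treat unused capacity as a sale at fare zero. We let $\mathcal E$ consist of the pairs $(j,t)$ with $p_{jt}>0$, together with the legs.

- For a pair $e=(j,t)$, we set $a_e=a_j$, $f_e=f_j$, $t_e=t$ and $p_e=p_{jt}$. We let $N_e$ be the indicator of the request.
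- For a leg $e=i$, we let $a_e$ be the $i$-th unit vector, and set $f_e=0$, $t_e=\tau+1$ and $p_e=N_e=c_i$.

The sales $X_e$ of any policy satisfy $0\le X_e\le N_e$ and $\sum_e a_eX_e=c$. A *plan* is a vector $w$ with $0\le w\le p$ and $\sum_ea_ew_e=c$. The deterministic linear program maximizes $f\cdot w$ over plans. We denote its value by $Z^D$ and fix an optimal plan $w^*$. The *regret* of a policy is $Z^D$ minus its expected revenue, and $R=Z^D-V$ is the optimal regret. We set
$$H=3+\frac1m\sum_{e\in\mathcal E}p_e\|a_e\|_1,\qquad \Lambda=\lceil\ln H\rceil\ge2 .$$

A *$K$-fold refinement* of a problem has capacities $Kc$ and replaces each period $t$ by $K$ subperiods whose request probabilities average to $p_{jt}$. Its deterministic linear program has value $KZ^D$. Every problem, padded with empty periods, is a $K$-fold refinement of a coarser one.

The usual asymptotic regime is a special case. Take arrival rates $q_j(u)\ge0$ with $\sum_jq_j(u)\le1$ that vanish outside $[0,1]$. For real $\theta>0$, let $I_\theta$ be the problem with capacities $\theta c$ and
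$$p_{jt}=\theta\int_{(t-1)/\theta}^{t/\theta}q_j(u)\,du .$$
Then $I_{K\theta}$ is a $K$-fold refinement of $I_\theta$. We write $R(\theta)$, $H(\theta)$ and $\Lambda(\theta)$ for the quantities of $I_\theta$.

Our policies first make *tentative* acceptances that ignore the capacities. A tentative acceptance is confirmed if the tentative consumption so far, including this request, fits on every leg that the request uses. If the final tentative consumption exceeds the capacity of leg $i$ by $O_i\ge0$, then this leg blocks at most $O_i+1$ requests. Hence
$$\text{revenue}\ \ge\ \text{tentative revenue}-F\sum_{i}(O_i+1).\tag{1}$$

## 2 Matching Covariances

We first define the demand shocks. Give each request an independent uniform mark in $[0,1]$. For a pair $e$, the *reference sale* $X^*_e$ equals one if the request arrives and its mark is at most $w^*_e/p_e$, and equals zero otherwise. For a leg, we set $X_e^*=w^*_e$. For $t\le\tau$, let
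$$\xi_t=\sum_{e:\,t_e=t}a_e(X^*_e-w^*_e),\qquad \Sigma_t=\mathbb E\{\xi_t\xi_t^\top\}.$$
The vectors $\xi_t$ are independent and centered. Each is a difference of two nonnegative vectors of norm at most $\sqrt L$, so $\|\xi_t\|^2\le2L$. We also have $\sum_ea_eX^*_e=c+\sum_t\xi_t$.

A *policy for leg $i$* sees all requests and marks so far and decides on the itineraries that use leg $i$. It respects only the capacity of that leg. Its sales $X^i_e$, including the unused capacity, satisfy $\sum_ea_{ie}X^i_e=c_i$. By linear programming duality, the bound $Z^L$ of Topaloglu (2009) is the largest $f\cdot w$ over plans $w$ for which each leg has a policy with $\mathbb E\{X^i_e\}=w_e$ whenever $a_{ie}>0$.

We let $Z^C$ be the value of the same problem with the additional requirement that
$$\mathbb E\{X^i_e\,\xi_t\}\ \text{ is the same for all legs } i \text{ with } a_{ie}>0,\quad\text{for every } e \text{ and } t.\tag{2}$$
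This corresponds to letting the Lagrange multipliers be affine in the observed shocks. All legs may follow one optimal network policy, so $V\le Z^C\le Z^L$.

We now relax this problem to a tractable one. Let
$$\omega=2L\Lambda,\qquad Q_s=\omega I+\sum_{t>s}\Sigma_t,$$
$$r_e=\min\{w_e+w^*_e,\ 2p_e-w_e-w^*_e\},\qquad \psi_e=r_e+p_e/H^2 .$$
The quantity $r_e$ measures the room for adjusting the sales of $e$. It satisfies $|w_e-w_e^*|\le r_e\le p_e$. The decision variables are a plan $w$ and vectors $G_{es}\in\mathbb R^m$ for $1\le s<t_e$. The vector $G_{es}$ is the response of $e$ to the shock in period $s$. We let $Z^S$ be the maximum of $f\cdot w$ subject to
$$\sum_{e:\,t_e>s}a_eG_{es}^\top=\omega Q_s^{-1}-I\qquad\forall\, s,\tag{3}$$
$$\Big(\sum_{s<t_e}G_{es}^\top\Sigma_sG_{es}\Big)^{1/2}\le10\sqrt\Lambda\,\psi_e\qquad\forall\, e,\tag{4}$$
$$\sqrt{2L}\,\|G_{es}\|\le10\,\psi_e\qquad\forall\, e,\ s<t_e.\tag{5}$$
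Constraints (3) say that later sales cancel each shock, apart from a small residual. Constraints (4) and (5) limit the standard deviation and the jumps of each response. Since $\psi_e$ is the minimum of two affine functions of $w$, this is a second-order cone program with $O(m\tau|\mathcal E|)$ variables.

We need two lemmas to show that $Z^S$ is an upper bound. Both are used again in the next section.

**Lemma 1** *Let $M$ be a sum of martingale differences, each at most $\sqrt{v/\Lambda}$ in absolute value, whose conditional variances add up to at most $v$. Then $\mathbb E\{[\,|M|-3\sqrt{v\Lambda}\,]^+\}\le\sqrt{v\Lambda}/H^2$.*

**Proof** We may assume $v>0$. Let $y=\sqrt{\Lambda/v}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E\{e^{\pm yM}\}\le e^{y^2v}=e^\Lambda$. Since $[x]^+\le e^{yx}/y$, the expectation in the lemma is at most $2e^{-2\Lambda}/y$. We conclude by using $\Lambda\ge2$ and $e^{\Lambda}\ge H$. $\square$

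**Lemma 2** *Let $0\preceq\Sigma_t\preceq\omega I$ be any symmetric matrices and let $Q_s=\omega I+\sum_{t>s}\Sigma_t$.*

*(a) We have $\sum_{s=1}^\tau Q_s^{-1}\Sigma_sQ_s^{-1}\preceq(2/\omega)I$.*

*(b) If $\sum_su_s^\top\Sigma_su_s\le1$ and $g_t=\sum_{s<t}Q_s^{-1}\Sigma_su_s$, then $\sum_tg_t^\top\Sigma_tg_t\le6$ and $\omega\|g_t\|^2\le3$ for all $t$.*

**Proof** The matrix $A=Q_s^{-1/2}\Sigma_sQ_s^{-1/2}$ satisfies $0\preceq A\preceq I$, so $A\preceq2[I-(I+A)^{-1}]$. This says that $Q_s^{-1}\Sigma_sQ_s^{-1}\preceq2(Q_s^{-1}-Q_{s-1}^{-1})$. Summing over $s$ gives (a).

For (b), we use $g_{s+1}=g_s+Q_s^{-1}\Sigma_su_s$ and $Q_s=Q_{s-1}-\Sigma_s$ to obtain
$$g_{s+1}^\top Q_sg_{s+1}-g_s^\top Q_{s-1}g_s=-g_s^\top\Sigma_sg_s+2g_s^\top\Sigma_su_s+u_s^\top\Sigma_sQ_s^{-1}\Sigma_su_s .$$
The second term on the right is at most $\frac12g_s^\top\Sigma_sg_s+2u_s^\top\Sigma_su_s$. The third is at most $u_s^\top\Sigma_su_s$. Since $g_1=0$, summing gives
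$$g_{s+1}^\top Q_sg_{s+1}+\tfrac12\sum_{t\le s}g_t^\top\Sigma_tg_t\le3$$
for every $s$, and both claims follow. $\square$

The constants in Lemma 2 do not depend on $m$. This is why the size of the network plays no role below.

**Proposition 1** *We have $V\le Z^C\le Z^S\le Z^D$.*

**Proof** Only the middle inequality needs proof. Take a plan $w$ and leg policies that are feasible for $Z^C$. For a leg $i$ with $a_{ie}>0$, let $Y^i_e=X^i_e-X^*_e$ and define
$$G_{es}=Q_s^{-1}\sum_{t>s}\mathbb E\{Y^i_e\,\xi_t\}.$$
By (2), this vector does not depend on $i$. It vanishes when $t_e\le s$, because $Y^i_e$ is then independent of the later shocks.

For each leg, we have $\sum_ea_{ie}Y^i_e=-\sum_t\xi_{it}$. Multiplying by $\sum_{t>s}\xi_t^\top Q_s^{-1}$ and taking expectations gives row $i$ of
$$\sum_ea_eG_{es}^\top=-(Q_s-\omega I)Q_s^{-1}.$$
This is (3).

Now fix $e$ and write $Y=Y^i_e$. Both $X^i_e$ and $X^*_e$ lie in $[0,N_e]$. Thus $|Y|$ is at most each of $N_e$, $X^i_e+X^*_e$ and $2N_e-X^i_e-X^*_e$, so that
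$$|Y|\le N_e,\qquad \mathbb E\{|Y|\}\le r_e.\tag{6}$$
We claim that if deterministic vectors $g_t$ satisfy $\sum_tg_t^\top\Sigma_tg_t\le1$ and $\omega\|g_t\|^2\le1$, then
$$\Big|\,\mathbb E\Big\{Y\sum_tg_t\cdot\xi_t\Big\}\Big|\le4\sqrt\Lambda\,\psi_e.\tag{7}$$
Each term $g_t\cdot\xi_t$ is at most $1/\sqrt\Lambda$ in absolute value. Let $M$ be the sum of the terms with $t\ne t_e$. Then $M$ is independent of $N_e$, and
$$\Big|\sum_tg_t\cdot\xi_t\Big|\le4\sqrt\Lambda+[\,|M|-3\sqrt\Lambda\,]^+ .$$
By (6) and Lemma 1 with $v=1$, the left side of (7) is at most $4\sqrt\Lambda\,r_e+p_e\sqrt\Lambda/H^2$. This proves the claim.

For $u_s$ and $g_t$ as in Lemma 2(b), exchanging the order of summation gives
$$\sum_sG_{es}^\top\Sigma_su_s=\mathbb E\Big\{Y\sum_tg_t\cdot\xi_t\Big\}\le4\sqrt6\sqrt\Lambda\,\psi_e ,$$
where we apply (7) to $g_t/\sqrt6$. Choosing $u_s$ proportional to $G_{es}$ gives (4).

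Finally, let $u$ be a unit vector. Apply (7) with $g_t=\sqrt\omega\,Q_s^{-1}u$ for $t>s$ and $g_t=0$ otherwise. This gives $\sqrt\omega\,|u\cdot G_{es}|\le4\sqrt\Lambda\,\psi_e$, which implies (5). $\square$

## 3 An Affine Policy

In this section, we turn an optimal solution $(w,G)$ of the cone program into a policy for a $K$-fold refinement, where $K\ge(120\Lambda)^2$. Let
$$\varepsilon=60\Lambda/\sqrt K\le\tfrac12,\qquad \bar w=(1-\varepsilon)w^*+\varepsilon w .$$
Then $\bar w$ is a plan with $\varepsilon r_e\le\bar w_e\le p_e-\varepsilon r_e$.

At the start of period $t$, the policy sets a target $x_e\in[0,p_e]$ for each pair $e$ with $t_e=t$. During the $K$ subperiods, it tentatively accepts a request if its mark is at most $x_e/p_e$. The reference sales use the same marks with threshold $w^*_e/p_e$.

We record two kinds of shocks in subperiod $k$ of period $t$. The vector $\xi_{tk}$ is the reference consumption minus its mean. The vector $\zeta_{tk}$ is the difference between the tentative and reference consumptions, minus the conditional mean of this difference given the past. The second kind is created by our own adjustments, and we correct it by least squares. Let
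$$\Gamma_t=\varepsilon\sum_{e:\,t_e=t}r_ea_ea_e^\top,\qquad B_s=\omega I+\sum_{s<t\le\tau}\Gamma_t,$$
$$\delta_e=\frac1K\sum_{s<t_e}\sum_{k}G_{es}\cdot\xi_{sk},\qquad \delta'_e=-\frac{\varepsilon r_e}K\sum_{s<t_e}\sum_ka_e^\top B_s^{-1}\zeta_{sk}.$$
For a leg $e$, we use the same formula for $\delta_e$ but set $\delta'_e=0$. For every $e$, the target $x_e$ is $\bar w_e$ plus the projection of $\delta_e+\delta'_e$ onto $[-\varepsilon r_e,\varepsilon r_e]$. The targets of the legs are used only in the analysis.

**Theorem 1** *For every problem, every integer $K\ge(120\Lambda)^2$ and every $K$-fold refinement, the expected revenue $\Pi$ of this policy satisfies*
$$KZ^D-\Pi\ \le\ 60\Lambda\sqrt K\,\big(Z^D-Z^S+Fm\sqrt L\big).\tag{8}$$
*In particular,*
$$V\ \le\ Z^C\ \le\ Z^S\ \le\ \Pi/K+Fm\sqrt L .\tag{9}$$

**Proof** Let $\eta_e=x_e-\bar w_e-\delta_e-\delta'_e$ be the error caused by the projection. We first bound the covariances of the shocks, then $\eta_e$, and then the excess consumption.

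The law of the reference consumption in period $t$ of the original problem is the average of its laws in the $K$ subperiods. Therefore $\sum_k\mathbb E\{\xi_{tk}\xi_{tk}^\top\}\preceq K\Sigma_t$. As before, $\|\xi_{tk}\|^2\le2L$.

The tentative and reference decisions on a request for $e$ differ with probability $|x_e-w^*_e|/p_e\le2\varepsilon r_e/p_e$. Therefore the conditional covariance matrices of $\zeta_{t1},\dots,\zeta_{tK}$ add up to at most $2K\Gamma_t$. Also $\|\zeta_{tk}\|\le2\sqrt L$. Since $\Gamma_t\preceq LI$, Lemma 2(a) applies to $\Gamma_t$ and $B_s$ as well.

By (4) and (5), Lemma 1 applies to $\delta_e$ with $v=100\Lambda\psi_e^2/K$. In this case $\sqrt{v\Lambda}=\varepsilon\psi_e/6$. Using $\psi_e\le2p_e$, we get
$$\mathbb E\{[\,|\delta_e|-\varepsilon\psi_e/2\,]^+\}\le\varepsilon p_e/(3H^2).$$

The double sum in $\delta'_e$ has increments at most $2L/\omega=1/\Lambda$ in absolute value. By Lemma 2(a), its conditional variances add up to at most $4KL/\omega=2K/\Lambda$. Lemma 1 applies with $v=2K/\Lambda$, and $\sqrt{v\Lambda}=\sqrt{2K}\le K/6$. Hence
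$$\mathbb E\{[\,|\delta'_e|-\varepsilon r_e/2\,]^+\}\le\varepsilon p_e/(6H^2).$$

We have $|\eta_e|=[\,|\delta_e+\delta'_e|-\varepsilon r_e]^+$ and $\psi_e-r_e=p_e/H^2$. The last two bounds therefore give $\mathbb E\{|\eta_e|\}\le\varepsilon p_e/H^2$. By the definition of $H$,
$$\sum_e\|a_e\|_1\,\mathbb E\{|\eta_e|\}\le\varepsilon m/H\le\varepsilon m/3.\tag{10}$$

The tentative consumption in period $t$ is $K\sum_{e:\,t_e=t}a_ex_e+\sum_k(\xi_{tk}+\zeta_{tk})$. The targets of the legs are nonnegative. Thus the total tentative consumption is componentwise at most
$$K\sum_{e\in\mathcal E}a_ex_e+\sum_{s,k}(\xi_{sk}+\zeta_{sk})=Kc+K\sum_ea_e\eta_e+\omega\sum_{s,k}Q_s^{-1}\xi_{sk}+\omega\sum_{s,k}B_s^{-1}\zeta_{sk}.$$
The equality uses (3) and $\sum_{s<t\le\tau}\Gamma_t=B_s-\omega I$.

By Lemma 2(a), the last two terms have covariance matrices at most $2K\omega I$ and $4K\omega I$. Each coordinate of their sum therefore has expected absolute value at most $5\sqrt{KL\Lambda}$. Together with (10), this gives
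$$\sum_i\mathbb E\{O_i\}\le K\varepsilon m/3+5m\sqrt{KL\Lambda}.$$

Since $\delta_e$ and $\delta'_e$ are centered and $\|a_e\|_1\ge1$, (10) also shows that the expected tentative revenue is at least $Kf\cdot\bar w-KF\varepsilon m/3$. We now use (1) and $5\sqrt{K\Lambda}+1\le K\varepsilon/3$ to obtain
$$\Pi\ \ge\ Kf\cdot\bar w-K\varepsilon Fm\sqrt L .$$
This is (8), because $f\cdot\bar w=Z^D-\varepsilon(Z^D-Z^S)$. Inequality (9) follows from $\varepsilon\le1$ and Proposition 1. $\square$

Thus, per unit of market size, the policy earns as much in the larger market as any policy can earn in the original one, up to $F\sqrt L$ per leg. In the usual asymptotic regime, this has the following consequence.

**Corollary 1** *Fix any network, fares, capacities and arrival rates. Suppose that $R(\theta)\le g(\theta)$ for all $\theta>0$, where $g$ is nondecreasing. Then the cone program gives a policy for $I_\theta$ with regret at most*
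$$7200\,\Lambda(\theta)^2\,\big(g(\theta)+Fm\sqrt L\big).$$

**Proof** Apply (8) to $I_{\theta/K}$ with $K=(120\Lambda(\theta))^2$. For that problem, $\Lambda\le\Lambda(\theta)$ and $Z^D-Z^S\le R(\theta/K)\le g(\theta)$. $\square$

The policy does not need to know $g$. Any nondecreasing regret bound that can be attained at all is attained by this one construction, up to a squared logarithm and the additive term.

## 4 Virtual Legs

In this section, we fix the vectors $a_j$ and the fares $f_j$, and we let $C$ denote positive constants that depend only on them. We show that it is then enough to match means, provided that we use more legs.

A *virtual leg* is a nonzero integer vector $v$, with coprime entries, that is orthogonal to $m-1$ linearly independent vectors among the $a_j$ and the unit vectors. There are finitely many virtual legs, and they include the unit vectors. A *policy for $v$* decides on all requests, and at the end chooses $X_e\in[0,c_e]$ for each leg $e$. Its only constraint is that
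$$v\cdot\sum_ea_eX_e=v\cdot c\quad\text{with probability one.}$$

We let $Z^V$ be the largest $f\cdot w$ over plans $w$ for which every virtual leg has a policy with $\mathbb E\{X\}=w$. Clearly $V\le Z^V\le Z^L$. By linear programming duality, $Z^V$ is the smallest sum of the optimal values of the virtual legs, over all ways of splitting each $f_e$ among them. Each of these values comes from a dynamic program with a scalar state, namely the inner product of $v$ with the consumption so far.

We next describe the adjustments that cost nothing. Let $\mu\ge0$ minimize $\mu\cdot c+\sum_{j,t}p_{jt}[f_j-\mu\cdot a_j]^+$. We take $\mu$ at a vertex of the arrangement of the hyperplanes $\mu\cdot a_j=f_j$ and $\mu_i=0$, so that it lies in a fixed finite set. Let $\ell_e=f_e-\mu\cdot a_e$, and call $e$ *marginal* if $\ell_e=0$. Every plan satisfies
$$\Delta(w):=Z^D-f\cdot w=\sum_e\big([\ell_e]^+(p_e-w_e)+[-\ell_e]^+w_e\big).\tag{11}$$
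The changes in consumption available from marginal sales after the start of period $t$ form the set
$$\mathcal Z(t)=\Big\{\sum_{e\text{ marginal},\ t_e\ge t}a_ey_e\ :\ -w_e\le y_e\le p_e-w_e\Big\}.$$

In this section, we build the reference sales from $w$ in place of $w^*$. The *outcome* of a period is the itinerary sold by the reference sales, or $0$ if there is none. We set $a_0=0$ and $w_{0t}=1-\sum_jw_{jt}$. We let $b(t)$ be a most likely outcome, preferring $0$ in a tie.

A *source* is an ordered pair of outcomes $d=(j,b)$ with $a_d:=a_j-a_b\neq0$. Its remaining mass is
$$S_d(t)=\sum_{s\ge t:\ b(s)=b}w_{js}.$$
For $\sigma\in\{1,2,4,\dots\}$ with $\sigma^2\le S_d(1)$, let $t(d,\sigma)$ be the last period $t$ with $S_d(t)\ge\sigma^2$.

For $\gamma>0$ and $\rho\ge1$, we say that $w$ has *$(\gamma,\rho)$-reserves* if, for every source $d$ and every such $\sigma\ge3\rho$,
$$\pm\gamma z\sigma\,a_d\in\mathcal Z(t(d,\sigma)),\qquad\text{where }z=\sqrt{\ln(\sigma/\rho)}.\tag{12}$$
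Note that $1\le z\le\sigma$. The next two propositions show that reserves are necessary and, after a change of scale, sufficient.

**Proposition 2** *Every plan that is feasible for $Z^V$ has $(1/20,\rho)$-reserves with $\rho=C(1+\Delta(w))$.*

**Proof** Fix $d=(j,b)$ and $\sigma\ge3\rho$. Let $t=t(d,\sigma)$, $S=S_d(t)$ and $\alpha=z/(4\sqrt S)\le1/4$.

We change the probability measure. In each period $s\ge t$ with $b(s)=b$, we multiply the density by $1\pm\alpha$ if the outcome is $j$, and by $1\mp\alpha w_{js}/w_{bs}$ if the outcome is $b$. We stop doing so once the density exceeds $\frac45e^{z^2}$.

Each factor has mean one, is at most $5/4$, and has second moment at most $1+2\alpha^2w_{js}$. The final density is therefore at most $e^{z^2}=\sigma/\rho$, and its second moment is at most $e^{z^2/8}$. By Markov's inequality, the probability of stopping under the new measure is at most $\frac54e^{-7z^2/8}\le\frac12$, since $z^2\ge\ln3$. Writing $\tilde{\mathbb E}$ for the new expectation, we obtain
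$$\tilde{\mathbb E}\Big\{\sum_s\xi_s\Big\}=\pm\beta a_d\quad\text{with}\quad\beta\ge\alpha S/2\ge z\sigma/8 .$$

Take a virtual leg $v$ with $v\cdot a_d\ne0$, and its policy with mean $w$. The differences $Y_e=X_e-X^*_e$ satisfy $v\cdot\sum_ea_eY_e=-v\cdot\sum_s\xi_s$ almost surely under both measures. We use three facts about them.

- If $t_e<t$, then $\tilde{\mathbb E}\{Y_e\}=0$.
- Since $-X^*_e\le Y_e\le N_e-X^*_e$, we have $-\frac54w_e\le\tilde{\mathbb E}\{Y_e\}\le\frac54(p_e-w_e)$.
- As in (6), $\mathbb E\{|Y_e|\}\le2\min\{w_e,p_e-w_e\}$. By (11), the sum of $\tilde{\mathbb E}\{|Y_e|\}$ over the nonmarginal $e$ is at most $C\Delta(w)\sigma/\rho$.

Let $h$ be the support function of $\mathcal Z(t)$. Choosing the sign of the change of measure suitably, we get
$$\tfrac18z\sigma|v\cdot a_d|\le\tfrac54h(v)+C\Delta(w)\sigma/\rho .$$
If the constant in $\rho$ is large, the last term is at most $\sigma/16$. As $|v\cdot a_d|\ge1$, it follows that $h(v)\ge z\sigma|v\cdot a_d|/20$. This also holds when $v\cdot a_d=0$.

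The set $\mathcal Z(t)$ is a sum of segments parallel to the $a_j$ and the unit vectors. If all these segments have positive length, each facet is normal to a virtual leg. The inequalities $v\cdot x\le h(v)$ then describe $\mathcal Z(t)$. The general case follows by lengthening the segments and taking a limit. This proves (12). $\square$

**Proposition 3** *For each $\gamma>0$, there are constants $K_0$ and $C$, depending also on $\gamma$, with the following property. If $w$ has $(\gamma,\rho)$-reserves and $K\ge K_0$, then every $K$-fold refinement has optimal regret at most $K\Delta(w)+C\sqrt K\rho$.*

**Proof** The policy follows the reference sales and cancels their fluctuations by reversing some decisions on marginal requests. We first choose the corrections, then set aside the requests that carry them out, and finally bound the errors.

*Corrections.* Index the $n=|\mathcal J|+m$ itineraries and legs by $k$. Fix $d$, $\sigma\ge3\rho$ and a sign, and let $t=t(d,\sigma)$. By (12), we can write $\pm\gamma z\sigma a_d=\sum_ka_ky_k$, where $y_k$ adds up the admissible adjustments of $k$.

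Consider the polyhedron of vectors $x$ such that $\sum_ka_kx_k=\pm a_d$ and each $x_k$ is zero or has the sign of $y_k$. Its point $y/(\gamma z\sigma)$ is a convex combination of at most $n$ vertices plus a recession direction, all in one orthant. Hence some vertex $x$ satisfies $\gamma z\sigma|x_k|/n\le|y_k|$ for all $k$. These vertices belong to a fixed finite set, so their nonzero entries are bounded above and bounded away from zero.

For $k$ with $x_k\neq0$, let $\phi_e=p_e-w_e$ if $x_k>0$ and $\phi_e=w_e$ if $x_k<0$. Let $\Phi(s)$ be the sum of $\phi_e$ over the indices $e$ of $k$ with $t_e\ge s$. We have just shown that
$$z\sigma\le C\,\Phi(t).\tag{13}$$

*Pools.* Let $U=C_1\sqrt Kz\sigma$, where the constant $C_1$ is at least $12|x_k|+1$ for all the vertices above. To each choice of $d$, $\sigma$, sign and $k$ with $x_k\ne0$, we attach a *pool*. It claims the share
$$\alpha=\frac{4U}{K\Phi(t)}$$
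of $\phi_e$, for each index $e$ of $k$ with $t_e\ge t$ and $\Phi(t_e)\ge\Phi(t)/2$. The values $\phi_e$ of these indices add up to at least $\Phi(t)/2$.

Fix $e$ and one of the two choices of $\phi_e$. Any pool that claims it has $\Phi(t_e)\le\Phi(t)\le2\Phi(t_e)$. By (13), this pool has $z\sigma\le C\Phi(t_e)$, and its share is at most $Cz\sigma/(\sqrt K\Phi(t_e))$. The product $z\sigma$ at least doubles when $\sigma$ doubles. The total claimed share is therefore at most $C/\sqrt K$, which is at most one for $K\ge K_0$.

We can thus assign requests independently to disjoint pools. A request rejected by the reference sales joins each claiming pool with $x_k>0$ with probability equal to the share of that pool. A request accepted by the reference sales does the same for the pools with $x_k<0$. The size of each pool of an itinerary is a sum of independent indicators with mean at least $2U$.

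*The policy.* The *block* of $d=(j,b)$ and $\sigma\ge3\rho$ consists of the periods $s$ with $b(s)=b$ and $t(d,2\sigma)\le s<t(d,\sigma)$. We read $t(d,2\sigma)$ as $1$ if it is undefined. Let $W$ be the number of outcomes $j$ in the subperiods of the block, minus its mean. This mean is at most $4K\sigma^2$. The block contributes $Wa_d$ to the deviation of the reference consumption from its mean.

At the start of period $t(d,\sigma)$, we do nothing if $|W|>12\sqrt Kz\sigma$. Otherwise, we take the vertex $x$ whose sign is opposite to that of $W$, and order a change of $|W|x_k$ in the sales of each $k$. These orders cancel $Wa_d$.

For an itinerary, we round the running total of its orders down. This gives integer orders that are at most $U$ in absolute value and are zero or have the original signs. We execute an order by reversing the decisions on the first requests in its pool.

For a leg $e$, an order only changes a bookkeeping quantity that starts at $Kw_e$. The shares add up to at most one, so this quantity stays nonnegative.

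*Errors.* Let $X_e$ be the total tentative sales or the final bookkeeping quantity, and let $\eta=\sum_ea_eX_e-Kc$. There are four contributions to $\eta$.

1. The periods of a source that lie in no block have mass at most $37\rho^2$. Their fluctuation has expected absolute value at most $7\sqrt K\rho$.
2. For $K\ge16$, Bernstein's inequality and $z\le\sigma$ give $\mathbb P\{|W|>12\sqrt Kz\sigma\}\le2(\rho/\sigma)^{14}$. By the Cauchy-Schwarz inequality, the expected uncorrected part of $|W|$ is at most $3\sqrt K\sigma(\rho/\sigma)^7$. These terms add up to at most $C\sqrt K\rho$.
3. A pool has fewer than $U$ requests with probability at most $e^{-U/4}$. The expected unexecuted orders add up to at most $\sum Ue^{-U/4}\le C$, because $U$ at least doubles with $\sigma$.
4. Rounding leaves less than one unit per itinerary.

Therefore $\mathbb E\{\|\eta\|_1\}\le C\sqrt K\rho$.

The tentative revenue equals $\sum_e\ell_eX_e+\mu\cdot(Kc+\eta)$. Only marginal sales were changed, so its expectation is at least $Kf\cdot w-C\sqrt K\rho$. Since $O_i\le|\eta_i|$, the result follows from (1). $\square$

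**Theorem 2** *For fixed consumption vectors and fares, there is a constant $K_0$ with the following property. For all horizons, capacities and request probabilities, and all $K\ge K_0$, the optimal regret $R^K$ of every $K$-fold refinement satisfies*
$$\frac12\Big(\frac{R^K}K-1\Big)\ \le\ Z^D-Z^V\ \le\ R .$$

**Proof** Let $\Delta=Z^D-Z^V$, which is at most $R$. Propositions 2 and 3 give $R^K\le K\Delta+C\sqrt K(1+\Delta)$. This is at most $K(2\Delta+1)$ once $K\ge C^2$. $\square$

## 5 Regret and Booking Curves

We now apply the last section to the problems $I_\theta$. We assume that $\sum_jq_j(u)\le1/2$, so that $b(t)=0$ in every period. Let $D_j(u)=\int_u^1q_j$ be the demand for itinerary $j$ that remains after time $u$.

We also assume *nondegeneracy*. Write the deterministic linear program with one variable for each itinerary and one for the unused capacity of each leg. We require an optimal basis whose $m$ basic variables lie strictly between their bounds and whose nonbasic variables have $\ell\ne0$. The marginal indices are then exactly those of the basic variables.

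For a basic itinerary $j$, let $v_j$ be the corresponding row of the inverse of the basis matrix. Define
$$T_j(u)=\sum_{k:\ \ell_k>0,\ v_j\cdot a_k\neq0}D_k(u).$$
This is the remaining demand of the fully accepted itineraries whose fluctuations itinerary $j$ has to absorb. Let
$$E(\theta)=1+\sup_{j,u}\ \sqrt{\theta\,T_j(u)}\ \exp\big(-\theta D_j(u)^2/T_j(u)\big).$$
The supremum is over basic itineraries $j$ and times with $T_j(u)>0$, and it is zero if there are none.

**Corollary 2** *Under these assumptions, there is a constant $C$, independent of $\theta$, such that*
$$E(C\theta)/C\ \le\ 1+R(\theta)\ \le\ C\,E(\theta/C).$$
*In particular, $R(\theta)$ is bounded if and only if there is a constant $C'$ with $T_j(u)\le C'D_j(u)$ for all $u$ and all basic itineraries $j$.*

**Proof** For the lower bound, take an optimal plan for $Z^V$. By Proposition 2, it has $(1/20,\rho)$-reserves with $\rho=C(1+\Delta(w))\le C(1+R(\theta))$. Fix $j$ and $u$, and let $s=\sqrt{\theta T_j(u)}$. There is nothing to prove unless $s$ exceeds a large multiple of $\rho$.

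In that case, let $k$ give the largest term of $T_j(u)$. By (11), the planned sales of $k$ in the periods that start after time $u$ are at least $s^2/|\mathcal J|-1-C\rho$. Hence there is a power of two $\sigma\ge\max\{3\rho,s/C\}$ for which period $t((k,0),\sigma)$ starts no earlier than time $u$.

Among the basic columns, only $a_j$ has a nonzero inner product with $v_j$. Taking the inner product of (12) with $v_j$ gives $\sigma\sqrt{\ln(\sigma/\rho)}\le C\theta D_j(u)$. Therefore
$$\rho\ge(s/C)\exp\big(-C\theta D_j(u)^2/T_j(u)\big),$$
which is the lower bound.

For the upper bound, take the optimal plan that accepts a constant fraction of the demand for each itinerary, and let $\rho=E(\theta)$. We verify (12) for a source $(k,0)$ by writing $a_k$ in the basis. Let $u$ be the starting time of period $t((k,0),\sigma)$.

Each basic leg has room of order $\theta$ in both directions, and $\theta\ge\sigma^2\ge z\sigma$. Each basic itinerary $j$ has room of order $\theta D_j(u)$ in both directions. It is thus enough to show that $\theta D_j(u)\ge z\sigma$ whenever $v_j\cdot a_k\neq0$.

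If $k$ is basic, then $k=j$ and $\theta D_j(u)\ge\sigma^2$. Otherwise $\ell_k>0$, so $s=\sqrt{\theta T_j(u)}\ge\sigma$. The definition of $E$ then gives $\theta D_j(u)\ge s\sqrt{\ln(s/\rho)}\ge z\sigma$. Hence the plan has $(\gamma,\rho)$-reserves with $\gamma$ independent of $\theta$. Proposition 3 gives $R(K_0\theta)\le CE(\theta)$.

For the last statement, the term of $E(\theta)$ for given $j$ and $u$ has supremum of order $T_j(u)/D_j(u)$ over $\theta>0$. $\square$

For example, suppose that $D_j(u)$ and $T_j(u)$ are of orders $(1-u)^\beta$ and $(1-u)^\alpha$, where $\beta>\alpha>0$. Then itinerary $j$ contributes regret of order
$$\theta^{(\beta-\alpha)/(2\beta-\alpha)}.$$
If the arrival rates of the marginal itineraries fall linearly to zero at departure, while those counted in $T_j$ stay bounded away from zero, the optimal regret is of order $\theta^{1/3}$.

## 6 Relationship with the Earlier Bounds

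We finish by showing that the Lagrangian bound does need strengthening. Consider two legs and four itineraries.

- A local itinerary on leg 1 has fare 1. It arrives at rate $1/8$ during the first half of the horizon only.
- A connecting itinerary has fare 2, and each leg has a local itinerary with fare 3. These three arrive at rate $1/8$ each during the second half only.

The capacities are $4\theta/32$ and $3\theta/32$, where $\theta$ is a multiple of 32.

**Proposition 4** *In this problem, $R(\theta)$ is of order $\sqrt\theta$. However, both $Z^L$ and the expected value of the linear program with realized demands are $Z^D-O(1)$.*

**Proof** The deterministic linear program accepts all demand at fare 3 and half of the demand for the other two itineraries. It is nondegenerate, with $\mu=(1,1)$. For the itinerary $j$ with fare 1, we have $v_j=(1,-1)$ and $D_j(1/2)=0<T_j(1/2)$. Corollary 2 gives the order of $R(\theta)$.

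Consider the single-leg problem with capacity $3\theta/32$, one local itinerary at fare 3, and the connecting itinerary at fare 1. By Corollary 2, it has a policy with bounded regret. Let both legs run this policy in the second half. Let leg 1 sell its other $\theta/32$ seats to the earliest requests in the first half, which loses $O(1)$ in expectation. By symmetry, the two legs accept the connecting itinerary with the same probability in each period. Hence $Z^L\ge Z^D-O(1)$.

With realized demands, the optimal basis is unchanged outside an event of exponentially small probability. While it is unchanged, the value is an affine function of the demands whose mean is $Z^D$. Both the value and this affine function are always $O(\theta)$, which proves the last claim. $\square$

The bound of Adelman (2007) lies between $Z^L$ and $Z^D$, so it behaves in the same way. For all these bounds, the last inequality in (9) would require $K$ of order at least $\theta$ in this example. For $Z^S$, a factor of order $\log^2\theta$ suffices.

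## 7 Conclusions

We showed that a leg-based relaxation captures the optimal regret, up to a polylogarithmic change of scale and an additive loss per leg, once the legs agree on their covariances with the demand. The resulting bound and policy come from one cone program, and the guarantee is uniform over networks. For a fixed network and fixed fares, one-dimensional dynamic programs on virtual legs do the same with a constant change of scale.

Our constants are large, and we make no claim about numerical performance. The theorems compare two scales, so they do not bound the distance from the optimal policy at one isolated scale. The number of virtual legs may also be exponential in $m$. We do not know whether a tractable bound can achieve a change of scale that is independent of both the network and the demand.

## References

Adelman, D. (2007), 'Dynamic bid-prices in revenue management', *Operations Research* **55**(4), 647–661.

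Besbes, O., Kanoria, Y. and Kumar, A. (2022), 'Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances', arXiv:2205.09078.

Bumpensanti, P. and Wang, H. (2020), 'A re-solving heuristic with uniformly bounded loss for network revenue management', *Management Science* **66**(7), 2993–3009.

Charnes, A. and Cooper, W. W. (1963), 'Deterministic equivalents for optimizing and satisficing under chance constraints', *Operations Research* **11**(1), 18–39.

Chen, Y. and Wang, W. (2025), 'Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming', arXiv:2501.01716.

Daryalal, M., Bodur, M. and Luedtke, J. R. (2024), 'Lagrangian dual decision rules for multistage stochastic mixed-integer programming', *Operations Research* **72**(2), 717–737.

Feng, Y., Jiang, J. and Wang, Y. (2026), 'Non-stationary online resource allocation: Learning from a single sample', arXiv:2602.18114.

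Jasin, S. (2014), 'Reoptimization and self-adjusting price control for network revenue management', *Operations Research* **62**(5), 1168–1178.

Jasin, S. and Kumar, S. (2012), 'A re-solving heuristic with bounded revenue loss for network revenue management with customer choice', *Mathematics of Operations Research* **37**(2), 313–345.

Jiang, J., Ma, W. and Zhang, J. (2022), 'Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions', arXiv:2210.07996.

Kuhn, D., Wiesemann, W. and Georghiou, A. (2011), 'Primal and dual linear decision rules in stochastic and robust optimization', *Mathematical Programming* **130**(1), 177–209.

Kunnumkal, S. and Talluri, K. (2016), 'On a piecewise-linear approximation for network revenue management', *Mathematics of Operations Research* **41**(1), 72–91.

Li, M. and Zhang, J. (2026), 'A first-order learning algorithm for online resource allocation with constant regret', arXiv:2609.05895.

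Ma, Y., Rusmevichientong, P., Sumida, M. and Topaloglu, H. (2020), 'An approximation algorithm for network revenue management under nonstationary arrivals', *Operations Research* **68**(3), 834–855.

Rockafellar, R. T. (1969), 'The elementary vectors of a subspace of $R^N$', in *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 104–127.

Talagrand, M. (1996), 'How much are increasing sets positively correlated?', *Combinatorica* **16**(2), 243–258.

Talluri, K. and van Ryzin, G. (1998), 'An analysis of bid-price controls for network revenue management', *Management Science* **44**(11), 1577–1593.

Talluri, K. and van Ryzin, G. (1999), 'A randomized linear programming method for computing network bid prices', *Transportation Science* **33**(2), 207–216.

Topaloglu, H. (2009), 'Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management', *Operations Research* **57**(3), 637–649.

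Vera, A. and Banerjee, S. (2021), 'The Bayesian prophet: A low-regret framework for online decision making', *Management Science* **67**(3), 1368–1391.

Vossen, T. W. M. and Zhang, D. (2015), 'Reductions of approximate linear programs for network revenue management', *Operations Research* **63**(6), 1352–1371.

Xu, H., Shen, O., Glynn, P., Ye, Y. and Jaillet, P. (2026), 'A single-sample polylogarithmic regret bound for nonstationary online linear programming', arXiv:2603.14673.
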